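# A Sharp PAC Bound for Structured Output Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear structured predictor returns the output that maximizes a weighted sum of $d$ features. For integer features between $0$ and $C$, Ricci, De Bie and Cristianini bounded the risk of every such predictor that fits $\ell$ training pairs by about $d^2\log(2C)/\ell$. We reduce this to $(1+o(1))\,d\log(dC)/\ell$, with no dependence on the number of outputs or on a margin, and with no factor $\log\ell$. We prove that the new bound is optimal as $d$ grows, including its leading constant. We also extend it to predictors that make training errors, to the Hamming loss, and to the relative ranking loss.

**Keywords:** structured output prediction, PAC bound, empirical risk minimization, graph dimension, write-once memory

## 1. Introduction

Sequence labelers, aligners and parsers commonly share one design. Each candidate output is described by a vector of counts, the counts are combined linearly into a score, and the candidate with the best score is returned. Many algorithms are used to train the weights, and they can return very different solutions on the same data. It is therefore useful to know how many examples make *every* solution that fits the data reliable.

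### 1.1 Bounds that Hold for Every Learning Algorithm

Ricci et al. (2008, Theorem 8) addressed this question for $d$ integer features between $0$ and $C$. They showed that, with probability at least $1-\delta$, every predictor that is correct on $\ell$ training pairs has risk at most

$$\frac{d^2\log(2C)-(d-2)\log(d-2)+d+\log(1/\delta)}{\ell}. \tag{1}$$

Their proof is a union bound over all prediction functions. For fixed $d$ there can be on the order of $C^{d(d-1)}$ of these (Elizalde and Woods, 2007), so a better count cannot remove the square.

Multiclass learning theory gives an alternative in terms of the number $N$ of outputs. To reach risk $\varepsilon$, every consistent learner needs at most $O((d\log N\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples, and for real features the factor $d\log N$ is necessary (Daniely et al., 2011; Daniely and Shalev-Shwartz, 2014). An input can have $(C+1)^d$ outputs with distinct integer features, so this route also leads to $d^2\log(2C)$ in the worst case.

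### 1.2 The Contributions of this Paper

**The first result** replaces (1) by a bound of order $(d\log(dC)+\log(1/\delta))/\ell$, under the same assumptions.

**The second result** is a matching lower bound. Together they show that the number of examples needed to bring all consistent predictors below risk $\varepsilon$ is

$$(1+o(1))\,\frac{d\log(dC)+\log(1/\delta)}{-\log(1-\varepsilon)}$$

as $d\to\infty$, uniformly over $C\ge1$ and $\varepsilon,\delta\in(0,1/2]$.

Finally, we remove the requirement of zero training error, at the price of a constant factor. This also gives a rank guarantee for SODA, the structured output discriminant analysis algorithm of Ricci et al. (2008), that needs no norm constraint and only one sampled output per training pair.

### 1.3 Outline of this Paper

Section 2 fixes the setting. Section 3 contains the counting argument behind the upper bounds. Section 4 states the learning bounds and relates them to earlier work. The longer proofs are in the appendices. Logarithms are natural unless a base is shown.

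## 2. The Structured Prediction Problem

Each input $x\in\mathcal X$ has a finite nonempty set $\mathcal Y(x)$ of possible outputs. The training set $\mathcal T$ consists of $\ell$ pairs $z_i=(x_i,\bar y_i)$, with $\bar y_i\in\mathcal Y(x_i)$, drawn independently from an unknown distribution.

### 2.1 Prediction Functions

**Definition 1 (Prediction function)** *Let $\phi(x,y)\in\{0,\dots,C\}^d$ be a feature map, and for each $x$ fix a total order on $\mathcal Y(x)$. For $\theta\in\mathbb R^d$, the prediction $h_\theta(x)$ is the first output in this order among those that maximize $\theta^T\phi(x,y)$.*

Some rule for ties is already implicit in (1), since otherwise $\theta=0$ could represent any function. A fixed order is the rule suggested by Elizalde and Woods (2007), on whose count (1) rests.

We take the features, orders and losses to be measurable. The function $h_\theta$ is determined by the signs of $\theta^Tv$ for $v\in\{-C,\dots,C\}^d$. Hence there are finitely many prediction functions, and maxima over $\theta$ raise no measurability issues.

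### 2.2 Loss Functions

A loss is a function $\Delta(x,\bar y,y)\in[0,1]$ that vanishes for $y=\bar y$. We write

$$\mathcal L_\theta(x,\bar y)=\Delta(x,\bar y,h_\theta(x)),\qquad R(\theta)=E\{\mathcal L_\theta(x,\bar y)\},\qquad \widehat R(\theta)=\frac1\ell\sum_{i=1}^\ell\mathcal L_\theta(z_i).$$

The zero-one loss is $\Delta=I(y\ne\bar y)$. We call $\theta$ *consistent* if $h_\theta(x_i)=\bar y_i$ for all $i$. Apart from $d$, our upper bounds involve the model through one number.

**Definition 2 (Spread)** *A number $S\ge1$ is a spread for the loss $\Delta$ if, for all $x$ and all distinct $y,\bar y\in\mathcal Y(x)$,*

$$\max\{1,\ \|\phi(x,y)-\phi(x,\bar y)\|_1\}\le S\,\Delta(x,\bar y,y).$$

For the zero-one loss, $S=dC$ is always a spread, so the definition adds no assumption to the setting of (1).

### 2.3 Two Examples: Labeling and Aligning

Smaller spreads are often available. Consider labeling a sequence of length $m$, with the transition and emission counts of a hidden Markov model as features. Changing one label affects one emission and at most two transitions. Therefore $S=6m$ is a spread both for the zero-one loss and for the Hamming loss divided by $m$.

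In the alignment of two sequences of lengths $n_1$ and $n_2$, each column adds one to exactly one substitution or gap count. Therefore $S=2(n_1+n_2)$ is a spread for the zero-one loss.

## 3. Counting Predictions by Their First Moment

A list of predictions can be recovered from the sum of its feature vectors. This is the argument of Chow (1961) for threshold functions. In geometric terms, it says that a vertex of a Minkowski sum has a unique decomposition (see Gritzmann and Sturmfels, 1993). We include the proof in order to cover ties.

**Proposition 3** *If $\sum_{i=1}^n\phi(x_i,h_\theta(x_i))=\sum_{i=1}^n\phi(x_i,h_{\theta'}(x_i))$, then $h_\theta(x_i)=h_{\theta'}(x_i)$ for every $i$.*

**Proof** Put $y_i=h_\theta(x_i)$ and $y_i'=h_{\theta'}(x_i)$. The numbers $\theta^T(\phi(x_i,y_i)-\phi(x_i,y_i'))$ are nonnegative and sum to zero, so all of them vanish. Thus $y_i'$ also maximizes the score under $\theta$, and $y_i$ comes no later than $y_i'$ in the order. Exchanging $\theta$ and $\theta'$ gives $y_i=y_i'$. ■

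We now center this sum at the correct outputs. Correct predictions then contribute nothing, and we obtain a count that does not depend on the number of pairs.

**Proposition 4** *Let $S$ be a spread, let $z_1,\dots,z_n$ be any pairs, and let $k\ge0$ be real. The parameters $\theta$ with $\sum_i\mathcal L_\theta(z_i)\le k$ produce at most*

$$V(k)=\left(e\left(1+\frac{2kS}{d}\right)\right)^d$$

*distinct prediction vectors $(h_\theta(x_1),\dots,h_\theta(x_n))$.*

**Proof** By Proposition 3, the prediction vector is determined by

$$\sum_{i=1}^n\big(\phi(x_i,h_\theta(x_i))-\phi(x_i,\bar y_i)\big).$$

This is an integer point with $1$-norm at most $kS$. The unit cubes centered at such points have disjoint interiors and lie in the $1$-norm ball of radius $kS+d/2$. That ball has volume $(2kS+d)^d/d!\le V(k)$. ■

## 4. Statistical Learning Analysis

We first treat consistent predictors, then show that the resulting bound is optimal, and finally allow training errors.

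### 4.1 PAC Bound

The following theorem is proved in Appendix A.

**Theorem 5 (PAC bound for every consistent predictor)** *Consider the zero-one loss with spread $S$, for instance $S=dC$. Let $0<\delta<1$ and $w=\log(80S)+\frac1d\log(4/\delta)$. With probability at least $1-\delta$ over $\mathcal T$, every consistent $\theta\in\mathbb R^d$ satisfies*

$$R(\theta)\le\frac{d\log(80S)+\log(4/\delta)+2d\log(2w)}{\ell}.$$

The last term of the numerator never exceeds the sum of the other two, and it is of lower order when $S$ is large.

As an illustration, take the 211-parameter alignment model of Ricci et al. (2008) on sequences of length 10, so that $C=20$ and $S=40$. For $\delta=0.05$, the numerator of (1) exceeds 163,000, whereas that of Theorem 5 is below 2,900.

If $\theta$ gives each training output a strictly higher score than its competitors, the bound holds however ties are resolved at test time. To see this, apply the theorem with $(x,\bar y)$ as the input and with an order that puts $\bar y$ last.

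### 4.2 Optimality of the Bound

Let $\ell^*(d,C,\varepsilon,\delta)$ be the least $\ell$ with the following property: for every model as in Definition 1 and every distribution, the probability that some consistent $\theta$ has zero-one risk at least $\varepsilon$ is at most $\delta$.

The *graph dimension* of a model is the largest $n$ for which there are $n$ pairs on which all $2^n$ patterns of zero-one losses occur. Let $G(d,C)$ be its maximum over all models.

**Theorem 6 (Sharp sample complexity)** *As $d\to\infty$, uniformly over integers $C\ge1$ and over $\varepsilon,\delta\in(0,1/2]$,*

$$\ell^*(d,C,\varepsilon,\delta)=\left(1+O\!\left(\frac{\log\log d}{\log d}\right)\right)\frac{d\log(dC)+\log(1/\delta)}{-\log(1-\varepsilon)},$$

$$G(d,C)=\left(1+O\!\left(\frac{\log\log d}{\log d}\right)\right)d\log_2(dC).$$

*The lower bound on $\ell^*$ holds for a distribution on which some predictor has zero risk. Both lower bounds use only parameters whose highest-scoring output is unique on every input.*

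The proof is in Appendix B. In particular, the factor $\log d$ is necessary even for binary features.

### 4.3 Predictors that Make Training Errors

Bound (1) says nothing when the training set cannot be fitted exactly. In Appendix C we prove a version of Theorem 5 that covers this case.

**Theorem 7 (Bound for arbitrary predictors)** *There is an absolute constant $c$ with the following property. Consider any loss with spread $S$, and put $D=d\log(eS)$. For every $0<\delta<1$, with probability at least $1-\delta$, all $\theta\in\mathbb R^d$ satisfy*

$$\left|\sqrt{R(\theta)}-\sqrt{\widehat R(\theta)}\right|\le c\sqrt{\frac{D+\log(1/\delta)}{\ell}}.$$

Writing $\kappa=c^2(D+\log(1/\delta))/\ell$, we obtain $R\le\widehat R+2\sqrt{\widehat R\kappa}+\kappa$. The rate thus moves from $1/\ell$ to $1/\sqrt\ell$ as the training error grows, and no logarithm of $\ell$ appears at any error level.

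The theorem also controls the relative ranking loss $\mathcal L_\theta^{RR}(x,\bar y)$, which is the fraction of outputs in $\mathcal Y(x)$ that score at least as high as $\bar y$. For each training pair, draw $y_{i1},\dots,y_{in}$ independently and uniformly from $\mathcal Y(x_i)$. The sampled SODA objective is

$$\widehat J(\theta)=\frac1{\ell n}\sum_{i=1}^\ell\sum_{j=1}^n\Big(\theta^T\big(\phi(x_i,\bar y_i)-\phi(x_i,y_{ij})\big)-1\Big)^2.$$

**Corollary 8 (Rank bound for SODA)** *Let $S$ be a spread for the zero-one loss and $D=d\log(eS)$. For any $n\ge1$, with probability at least $1-\delta$, all $\theta\in\mathbb R^d$ satisfy*

$$\sqrt{E\{\mathcal L_\theta^{RR}(x,\bar y)\}}\le\sqrt{\widehat J(\theta)}+c\sqrt{\frac{D+2\log(2/\delta)}{\ell}}.$$

**Proof** Define an auxiliary problem with input $(x,\bar y,y)$, where $y$ is uniform on $\mathcal Y(x)$. It has two outputs, $0$ and $1$, with features $\phi(x,\bar y)$ and $\phi(x,y)$. Output $0$ is correct, and output $1$ wins ties. Its zero-one loss has spread $S$, and its risk is $R(\theta)=E\{\mathcal L_\theta^{RR}\}$.

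For each $j$, the triples $(x_i,\bar y_i,y_{ij})$ form an i.i.d. sample of size $\ell$. Let $\widehat R_j$ be its empirical risk, and put $\Gamma_j=\max_\theta|R(\theta)^{1/2}-\widehat R_j(\theta)^{1/2}|$. By Theorem 7, $\ell\Gamma_j^2/c^2-D$ exceeds any $a>0$ with probability at most $e^{-a}$. Hence

$$E\exp\big((\ell\Gamma_j^2/c^2-D)/2\big)\le2.$$

By convexity, the same inequality holds for the average $\Gamma$ of the $\Gamma_j$. Markov's inequality then gives $\ell\Gamma^2/c^2\le D+2\log(2/\delta)$ with probability at least $1-\delta$. Finally, concavity of the square root and the inequality $I(a\le0)\le(a-1)^2$ give

$$\sqrt{R(\theta)}\le\frac1n\sum_j\sqrt{\widehat R_j(\theta)}+\Gamma\le\sqrt{\widehat J(\theta)}+\Gamma.\qquad■$$

Ricci et al. (2008, Theorem 7) reach the rank by way of the expected squared loss, which Corollary 8 does not bound. Their guarantee grows with $\|\theta\|^2$ and requires $n$ to grow faster than $\log\ell$. Neither condition is needed for the rank itself. Classical relative deviation bounds for halfspaces (Vapnik, 1998) would give a similar corollary with $d\log\ell$ in place of $D$.

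### 4.4 Related Work

Counting the cells of a hyperplane arrangement on the sample gives every consistent predictor a risk of $O((d\log(N\ell)+\log(1/\delta))/\ell)$. This can be preferable when $N$ is small and $C$ is very large. Theorem 5 shows that the dependence on both $N$ and $\log\ell$ can be removed for integer features. Neither removal is possible in general: see Daniely and Shalev-Shwartz (2014) for $N$ with real features, and Auer and Ortner (2007) for $\log\ell$ with general VC classes.

A carefully chosen predictor can do better than the worst consistent one. Daniely and Shalev-Shwartz (2014) gave a learner that needs $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples. Fatemi et al. (2026) obtained $O((d+\log(1/\delta))/\varepsilon)$ for a particular convex program, and Pabbaraju (2026) determined the optimal sample complexity of general multiclass learning. These results concern specific algorithms, whereas (1) concerns all consistent ones. By Theorem 6, the price of covering all of them is a factor of order $\log(dC)$ on the dimension.

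Margin bounds (Cortes et al., 2016; Mustafa et al., 2021) depend on the norm of $\theta$ and are not comparable with ours.

Lattice polytopes were used by Pachter and Sturmfels (2004) to count the optimal outputs for a single input. Elizalde and Woods (2007) used the Minkowski sum over all inputs. Proposition 4 uses the sum over a sample, and only the part of it that lies near the correct outputs.

## 5. Conclusions

The number of linear prediction functions on integer features can be exponential in $d^2$. For consistent learning, however, the worst such class behaves like a finite class of $(dC)^{(1+o(1))d}$ functions. The reason is that a predictor's behavior on a sample is encoded by one integer vector whose length is controlled by the training loss.

Our lower bound uses a model built for the purpose. Particular models, such as hidden Markov models, may admit smaller bounds. We have also not determined the leading constant for fixed $d$ and $C\to\infty$.

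## Appendix A. Proof of the PAC Bound

Let $B$ be the event that some consistent $\theta$ has $R(\theta)\ge\varepsilon$. Theorem 5 is trivial if its right-hand side exceeds $1$. Otherwise it follows from the first case of the next proposition. The proof uses a second sample much longer than the first, as in Shawe-Taylor et al. (1993).

**Proposition 9** *Suppose either that $0<\varepsilon\le1$ and $\lambda=\varepsilon$, or that $0<\varepsilon\le1/2$ and $\lambda=-\log(1-\varepsilon)$. With $w$ as in Theorem 5, if $\lambda\ell\ge d(w+2\log(2w))$, then $P(B)\le\delta$.*

**Proof** Put

$$u=\lambda\ell/d,\qquad k=\lceil4u^2d\rceil,\qquad n=\lceil k/\varepsilon\rceil.$$

Note that $u\ge w>4$. Draw $n$ further pairs, and let $B'$ be the event that some consistent $\theta$ makes at least $k$ mistakes on them. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Applying this to a witness of $B$ gives $P(B)\le2P(B')$.

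By exchangeability, we may fix all $\ell+n$ pairs and choose the $\ell$ training positions uniformly at random. Define

$$\beta=-\ell\log\left(1-\frac{k}{\ell+n}\right).$$

A prediction vector with $j\ge k$ mistakes has none in the training positions with probability at most

$$\left(1-\frac{j}{\ell+n}\right)^\ell\le e^{-\beta j/k}=\int_{j/k}^\infty\beta e^{-\beta a}\,da, \tag{2}$$

where we used Bernoulli's inequality.

We next bound $\beta$ from below. Since $\ell+n\le k/\varepsilon+2\ell$ and $\varepsilon\le\lambda$,

$$\frac{k}{\ell+n}\ge\varepsilon-\frac{2\varepsilon^2\ell}{k}\ge\varepsilon-\frac d{2\ell}.$$

In the first case this gives $\beta\ge\lambda\ell-d/2$. In the second case it gives $1-k/(\ell+n)\le(1-\varepsilon)(1+d/\ell)$, and so $\beta\ge\lambda\ell-d$. In both cases $\beta\ge(u-1)d\ge2d$.

Now sum (2) over all prediction vectors with at least $k$ mistakes. By Proposition 4, at most $V(ak)$ of them have $j/k\le a$. For $a\ge1$ we have $V(ak)\le a^dV(k)\le e^{d(a-1)}V(k)$. Therefore

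$$P(B')\le\int_1^\infty V(ak)\,\beta e^{-\beta a}\,da\le\frac{\beta}{\beta-d}V(k)e^{-\beta}\le2V(k)e^{-(u-1)d}.$$

Moreover, $1+2kS/d\le(8u^2+3)S\le9u^2S$, and $9e^2<80$. Hence

$$P(B)\le4\big(80Su^2e^{-u}\big)^d=\delta\exp\big(d(w+2\log u-u)\big).$$

Since $w\ge\log80$, the number $u_0=w+2\log(2w)$ is at most $2w$, and so $u_0-2\log u_0\ge w$. The function $u-2\log u$ is increasing for $u\ge2$, and $u\ge u_0$. Thus $P(B)\le\delta$. ■

## Appendix B. Proof of the Optimality Theorem

Throughout this appendix, $d$ is larger than a suitable absolute constant.

### B.1 Upper Bounds

Take $S=dC$. The second case of Proposition 9 gives

$$\ell^*\le\left\lceil\frac{d(w+2\log(2w))}{-\log(1-\varepsilon)}\right\rceil.$$

Here $dw=d\log(dC)+\log(1/\delta)+O(d)$. Also $w\ge\log d$, so $\log(2w)/w=O(\log\log d/\log d)$. This proves the upper bound on $\ell^*$.

If all loss patterns occur on $n$ pairs, then $2^n\le V(n)$. Put $\nu=n/d$ and $L=\log_2(3eS)$, and assume $\nu\ge4$, since otherwise there is nothing to prove. Then $\nu\le L+\log_2\nu\le L+\nu/2$. Thus $\nu\le2L$, and substituting back gives $\nu\le L+\log_2(2L)$. This proves the upper bound on $G$.

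### B.2 A Model that Simulates a Write-Once Memory

Rivest and Shamir (1982) showed that a memory of $b$ cells, each of which can be written only once, can hold successive messages of total length about $b\log_2b$ bits. We store the whole history of such a memory in one parameter vector, and let each input inspect one stage of that history. The use of a default correct output together with many possible wrong ones follows Daniely et al. (2011).

Set

$$\eta=\frac1{\log d},\qquad s=\lceil\log^3d\rceil,\qquad q=\left\lfloor\frac d{\log^4d}\right\rfloor,\qquad r=2+\lceil\log_2(2d^2)\rceil,$$

$$t=\left\lfloor\frac{d-sq-r}{s+1}\right\rfloor,\qquad b=s(t+q),\qquad A=s\log(qC).$$

The memory has $b$ cells, and $s$ of them are written in each of $t$ stages. We have $b+t+r\le d$, $ts=(1-O(\eta))d$, and $\log(qC)=\log(dC)-O(\log\log d)$. Consequently, uniformly in $C$,

$$tA=\left(1-O\!\left(\frac{\log\log d}{\log d}\right)\right)d\log(dC),\qquad \eta^2A\ge4\log d. \tag{3}$$

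Let $Q=\{0,\dots,C\}^b$. The inputs are the pairs $x=(k,Z)$ with $1\le k\le t$ and $Z\subseteq Q$. The output set is $Q\cup\{*\}$, and the correct output is always $*$. For $v\in Q$ define

$$\psi_k(v)=\|v\|_2^2+2(k-1)C\|v\|_1.$$

We have $\psi_k(v)+1\le2tbC^2<(C+1)^r$. For an integer $0\le j<(C+1)^r$, let $\mathrm{dig}(j)$ be its vector of $r$ digits in base $C+1$, least significant first. The features consist of three blocks, of lengths $b$, $t$ and $r$:

$$\phi(x,*)=(0,\ e_k,\ 0),\qquad \phi(x,v)=\Big(v,\ 0,\ \mathrm{dig}\big(\psi_k(v)+I(v\notin Z)\big)\Big).$$

Here $e_k$ is the $k$-th unit vector, and any remaining coordinates are zero. All features lie in $\{0,\dots,C\}$. The parameter $(0,\mathbf 1,0)$ has $*$ as its unique maximizer on every input, so it has zero risk.

For $a\in\mathbb Z^b$, let $v_k(a)\in Q$ have coordinates $\min\{C,\max\{0,a_j-(k-1)C\}\}$.

**Proposition 10** *For every $a\in\mathbb Z^b$ there is a parameter $\theta(a)$ that has a unique maximizer on every input, and that errs on $(k,Z)$ if and only if $v_k(a)\in Z$.*

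**Proof** Put $g_k(v)=2a^Tv-\psi_k(v)$ and $a'=a-(k-1)C\mathbf 1$. Then

$$g_k(v)=\|a'\|_2^2-\|a'-v\|_2^2.$$

Thus $v_k(a)$ is the unique maximizer of $g_k$ on $Q$. Call the maximum $F_k$. Since $g_k$ takes integer values, all other $v\in Q$ have $g_k(v)\le F_k-1$. Define

$$\theta(a)=\Big(2a,\ \ (F_k-\tfrac12)_{k=1}^t,\ \ (-(C+1)^j)_{j=0}^{r-1}\Big).$$

On input $(k,Z)$, the output $*$ scores $F_k-1/2$ and the output $v$ scores $g_k(v)-I(v\notin Z)$. If $v_k(a)\in Z$, then $v_k(a)$ scores $F_k$ and is the unique maximizer. Otherwise every $v\in Q$ scores at most $F_k-1$, and $*$ is the unique maximizer. ■

Let $W\subseteq\{1,\dots,b\}$ with $|W|\le(t-1)s$ be a set of cells already written. Call $v\in Q$ a *successor* of $W$ if it equals $C$ on $W$ and has exactly $s$ nonzero coordinates outside $W$. The number of successors is

$$\binom{b-|W|}{s}C^s\ge\binom{sq}{s}C^s\ge(qC)^s=e^A.$$

A *history* is built as follows. Start from $W_t=\emptyset$. For $k=t,t-1,\dots,1$, choose a successor $v_k$ of $W_k$, and let $W_{k-1}$ be the support of $v_k$.

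**Proposition 11** *For every history there is an $a\in\mathbb Z^b$ with $v_k(a)=v_k$ for all $k$.*

**Proof** For $j\in W_{k-1}\setminus W_k$, put $a_j=(k-1)C+(v_k)_j$. For $j\notin W_0$, put $a_j=0$. Now fix $k$. If $j\in W_k$, then $a_j>kC$, and both vectors have coordinate $C$. If $j\notin W_{k-1}$, then $a_j\le(k-1)C$, and both have coordinate $0$. The remaining coordinates agree by definition. ■

### B.3 Lower Bound on the Sample Complexity

Draw $k$ uniformly from $\{1,\dots,t\}$. Independently, form $Z$ by including each element of $Q$ independently with probability $\varepsilon$. By Proposition 10, every $\theta(a)$ has risk exactly $\varepsilon$. Put $\lambda=-\log(1-\varepsilon)\le\log2$.

Let $\ell_k$ be the number of training inputs at stage $k$. Call $v$ *free at stage $k$* if it belongs to none of the sets $Z$ of those inputs. Given the stages of all training inputs, these events are independent over $(k,v)$ and have probability $p_k=e^{-\lambda\ell_k}$. By Propositions 10 and 11, the event $B$ of Appendix A occurs whenever some history has every $v_k$ free at its stage.

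Build a history greedily, taking the first free successor in some fixed order. The set $W_k$ depends only on inputs at stages above $k$. Hence stage $k$ succeeds with conditional probability at least

$$1-\exp(-e^Ap_k)\ge1-\frac1{1+e^Ap_k}=\frac1{1+e^{\lambda\ell_k-A}}.$$

Multiply over $k$ and average over the stages of the training inputs. Jensen's inequality gives

$$-\log P(B)\le t\,E\log\big(1+e^{\lambda\ell_1-A}\big)\le\frac t\eta\log\big(1+e^{-\eta A}Ee^{\eta\lambda\ell_1}\big). \tag{4}$$

The second step uses $(1+y)^\eta\le1+y^\eta$ and Jensen's inequality once more. The variable $\ell_1$ is binomial with parameters $\ell$ and $1/t$, and $\eta\lambda\le\eta\le1$. Therefore

$$Ee^{\eta\lambda\ell_1}\le\exp\big((e^{\eta\lambda}-1)\ell/t\big)\le\exp\big(\eta(1+\eta)\lambda\ell/t\big).$$

Suppose now that

$$\lambda\ell\le\frac{1-\eta}{1+\eta}\big(tA+\log(1/\delta)\big), \tag{5}$$

and put $\Lambda=(1-\eta)\log(1/\delta)$. Then (4) yields

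$$-\log P(B)\le\frac t\eta\log\big(1+e^{-\eta^2A}e^{\eta\Lambda/t}\big)\le\Lambda+\frac t\eta e^{-\eta^2A}.$$

By (3), the last term is at most $d^{-3}\log d$, which is less than $\eta\log2\le\eta\log(1/\delta)$. Thus $P(B)>\delta$ for every $\ell$ satisfying (5). Together with (3), this proves the lower bound on $\ell^*$.

### B.4 Lower Bound on the Graph Dimension

Let $p=\lfloor(1-\eta)A/\log2\rfloor$, and color the elements of $Q$ with independent uniform strings from $\{0,1\}^p$. The probability that some admissible $W$ has no successor of some color is at most

$$2^{b+p}\exp(-e^A2^{-p})\le\exp(d+A-e^{\eta A})<1.$$

The last inequality holds because (3) gives $e^{\eta A}\ge d^2(1+\eta A/2)>d+A$. Fix a coloring in which every admissible $W$ has successors of all colors.

Let $Z_i$ be the set of elements whose color has $i$-th bit equal to $1$. A history can be chosen with any prescribed color at each stage. By Propositions 10 and 11, all loss patterns therefore occur on the $tp$ pairs $((k,Z_i),*)$. Hence $G(d,C)\ge tp$, and (3) completes the proof of Theorem 6. ■

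## Appendix C. Proof of the Bound for Arbitrary Predictors

We split the predictors according to the size of their loss and apply chaining to each group, as is usual for ratio-type bounds (Giné and Koltchinskii, 2006). To avoid logarithms of $\ell$, we bound both the complexity of each group and the number of groups independently of $\ell$.

Fix $2\ell$ pairs, and let $\mathcal F\subseteq[0,1]^{2\ell}$ be the set of their loss vectors as $\theta$ varies. Write $|f|=\sum_if_i$. Recall that $D=d\log(eS)\ge d$, and note that $\log V(k)\le D+d\log(1+2k/d)$.

### C.1 Packing the Predictors with Small Loss

The next proof combines Proposition 4 with the random extraction argument of Dudley (1978).

**Proposition 12** *Let $K>0$ and $0<\gamma\le1$. Suppose that $M$ vectors in $\mathcal F$ each satisfy $|f|\le K$, and that any two of them differ in at least $\gamma K$ coordinates. Then $\log M\le2D(6+\log(1/\gamma))$.*

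**Proof** Assume $M\ge2$, so that $p=\gamma K/(2\ell)\le1$. Put $H=\log M$, and draw $n=\lceil2H/p\rceil\le4H/p$ positions uniformly with replacement.

The probability that some two of the vectors agree on all drawn positions is at most $\binom M2e^{-pn}<1/2$. The total loss on these positions, averaged over the $M$ vectors, has expectation at most $nK/(2\ell)\le4H/\gamma$. It is therefore at most $8H/\gamma$ with probability at least $1/2$.

Hence there is a draw on which all $M$ vectors are distinct and at least half of them have total loss at most $16H/\gamma$. Proposition 4 gives $M/2\le V(16H/\gamma)$, and so

$$H\le\log2+D+d\log\left(1+\frac{32H}{\gamma d}\right)\le\log2+D+d\log\frac{64}{\gamma}+\frac H2.$$

The last step uses $1+32H/(\gamma d)\le(64/\gamma)(1+H/(2d))$. Rearranging, with $1\le d\le D$ and $\log128<5$, proves the claim. ■

### C.2 The Number of Loss Scales

**Proposition 13** *The positive values of $|f|$, for $f\in\mathcal F$, meet at most $e^{6D}$ of the intervals $(2^{j-1},2^j]$, $j\in\mathbb Z$.*

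**Proof** Define the *type* of an incorrect output $y$ for the pair $(x,\bar y)$ to be the vector $\phi(x,y)-\phi(x,\bar y)$, together with one bit stating whether $y$ precedes $\bar y$. The vector has $1$-norm at most $S$. By the volume count in Proposition 4, the number $T$ of types satisfies $T\le2V(1)\le2(3eS)^d\le e^{3D}$.

Say that $\theta$ *prefers* a type with vector $v$ if $\theta^Tv>0$, or if $\theta^Tv=0$ and the bit states that $y$ comes first. Then $\theta$ errs on a pair exactly when that pair has an incorrect output of a preferred type.

Let $n_\tau$ be the number of the $2\ell$ pairs that have an incorrect output of type $\tau$. Suppose $\theta$ makes a mistake, and choose a preferred type $\tau$ with the largest $n_\tau$. The number of mistakes of $\theta$ lies between $n_\tau\ge1$ and $Tn_\tau$. By Definition 2, each mistake costs between $1/S$ and $1$. Thus $|f|\in[n_\tau/S,\ Tn_\tau]$.

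There are at most $T$ such ranges. Each meets at most $\log_2(ST)+2\le8D\le e^{3D}$ dyadic intervals. ■

### C.3 Symmetrization and Chaining

Let $\widehat R'$ be the empirical risk on an independent sample of size $\ell$. For fixed $\theta$ with $R(\theta)>0$,

$$E\Big(\sqrt{\widehat R'}-\sqrt R\Big)^2\le\frac{\mathrm{Var}(\widehat R')}{R}\le\frac1\ell.$$

If $R(\theta)=0$, the left-hand side is zero. In either case, $|\sqrt{\widehat R'}-\sqrt R|\le\sqrt{2/\ell}$ with probability at least $1/2$. Consequently, for every $\zeta>0$,

$$P\left(\max_\theta\Big|\sqrt R-\sqrt{\widehat R}\Big|>\frac{\zeta+\sqrt2}{\sqrt\ell}\right)\le2P\left(\max_\theta\Big|\sqrt{\widehat R'}-\sqrt{\widehat R}\Big|>\frac{\zeta}{\sqrt\ell}\right). \tag{6}$$

Fix the $2\ell$ pairs, and swap the $i$-th pairs of the two samples according to independent uniform signs $\sigma_i$. For $f\in\mathcal F$, put $u(f)=(f_i-f_{\ell+i})_{i=1}^\ell$. Since $|\sqrt a-\sqrt{a'}|\sqrt{a+a'}\le|a-a'|$ for $a,a'\ge0$, the right-hand side of (6) is at most $\delta$ provided that, for every choice of the $2\ell$ pairs,

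$$P_\sigma\Big(|\sigma^Tu(f)|>\zeta\sqrt{|f|}\ \text{ for some } f\in\mathcal F\Big)\le\delta/2. \tag{7}$$

We use Dudley's inequality in its tail form (Vershynin, 2018, Theorem 8.1.6). For a finite set $U\subseteq\mathbb R^\ell$ containing $0$ and any $\xi\ge0$, with probability at least $1-2e^{-\xi^2}$,

$$\max_{u\in U}|\sigma^Tu|\le c_0\left(\int_0^\infty\sqrt{\log\mathcal N(U,\rho)}\,d\rho+\xi\,\mathrm{diam}(U)\right). \tag{8}$$

Here $c_0$ is an absolute constant, and $\mathcal N(U,\rho)$ is the Euclidean covering number at radius $\rho$.

For $K>0$, let $U_K=\{0\}\cup\{u(f):f\in\mathcal F,\ |f|\le K\}$. Since $\|u(f)\|_2^2\le|f|$, this set lies in the ball of radius $\sqrt K$ about $0$. Moreover, $\|u(f)-u(g)\|_2^2$ is at most twice the number of coordinates in which $f$ and $g$ differ.

For $0<\alpha\le1$, take a maximal family of these vectors $u(f)$ at mutual distances greater than $\alpha\sqrt K$. Together with $0$, it covers $U_K$ at radius $\alpha\sqrt K$. Proposition 12 with $\gamma=\alpha^2/2$ therefore gives

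$$\log\mathcal N(U_K,\alpha\sqrt K)\le D\big(15+4\log(1/\alpha)\big).$$

By the Cauchy-Schwarz inequality, the integral in (8) is at most $\sqrt{19KD}$.

Take $\xi^2=6D+\log(4/\delta)$, and apply (8) to $U_K$ for each right endpoint $K$ of the intervals in Proposition 13. The total failure probability is at most $2e^{6D-\xi^2}=\delta/2$. Every nonzero $f\in\mathcal F$ has $K/2<|f|\le K$ for one of these $K$. Hence (7) holds with

$$\zeta=\sqrt2\,c_0\big(\sqrt{19D}+2\xi\big).$$

Substituting this value in (6), and using $D\ge1$, proves Theorem 7. ■
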